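# Almost exact compact formulations of the travelling salesman problem for doubling and minor-free metrics

Claude

*Autonomous unpublished manuscript*

Padberg and Sung showed that three compact formulations of the travelling salesman problem are at best as strong as the standard formulation of Dantzig, Fulkerson and Johnson. We extend their comparison to a sequence of distance-independent formulations that begins with the one of Claus. Its $k$th member has size $O(n^{k+2})$. Suppose the distances are symmetric and either have bounded doubling constant, as in every normed space of fixed dimension, or are measured in a graph that excludes a fixed minor. We prove that the linear programming bound is then at least $1-\varepsilon$ times the optimal tour length, for some $k$ depending only on $\varepsilon$ and the class of distances. Conversely, for fixed small $\varepsilon$ and large $n$, every formulation with this guarantee in the Euclidean plane has $n^{\Omega(1/\varepsilon)}$ inequalities.

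*Key words:* Travelling salesman problem, problem formulations, projection, integrality gap, doubling metrics, graph minors.

## Introduction

A formulation of the travelling salesman problem (TSP) on $n$ cities is a linear system in the arc variables $x_{ij}$ and, possibly, in further variables. Once integrality is dropped and the further variables are projected out, we are left with a polyhedron $P$ that contains all tours. We call the formulation *compact* if its size is polynomial in $n$. The system may depend on $n$ only, and the distances $c_{ij}$ enter through the objective function $cx$ alone. Two formulations can be compared by inclusion of their projections. They can also be compared by how close $\min\{cx\mid x\in P\}$ comes to the optimal tour length $\mathrm{opt}(c)$.

Padberg and Sung (1991) computed the projections of three compact formulations. Those of Miller–Tucker–Zemlin and Fox–Gavish–Graves are weaker than the formulation of Dantzig, Fulkerson and Johnson (1954). That of Claus (1984) projects exactly onto the subtour polytope (their Theorem 5). None of the three, therefore, improves on the subtour bound, which can be as small as $(3/4+o(1))\,\mathrm{opt}(c)$ even in the Euclidean plane; see Hougardy (2014). It has since been shown that a fixed number of Lovász–Schrijver rounds does not raise the worst metric ratio above $3/4$ (Cheung, 2005), and that no compact formulation is exact (Fiorini et al., 2015).

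On the positive side, Carr (1996, 2004) introduced relaxations based on small "backbone" sets of cities. He used them to separate, in polynomial time, all inequalities lifted from a bounded number of cities. The local cuts of Applegate et al. (2001) are of a similar kind. We use a flow version of Carr's idea, with projection $P_k^n$, and claim no novelty for the relaxation itself. The polytope $P_1^n$ is the subtour polytope. Our subject is the strength of $P_k^n$ for larger fixed $k$.

We consider two classes of symmetric distances, in both of which several cities may share a location.

- The vector $c$ is *$H$-minor-free* if the cities lie on some of the vertices of a connected graph that has no minor $H$ and has nonnegative edge lengths, and $c_{ij}$ is the distance in that graph.
- The vector $c$ is *$\lambda$-doubling* if the locations form a metric space in which every ball can be covered by $\lambda$ balls of half its radius. Points in $\mathbb R^d$ under any norm have this property, with $\lambda$ depending on $d$ only.

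Our main result (Theorems 4 and 5) is that for every $\varepsilon>0$ and every $H$, respectively $\lambda$, there is a $k$ such that

$$\min\{cx\mid x\in P_k^n\}\ \ge\ (1-\varepsilon)\,\mathrm{opt}(c)$$

for all $n$ and all $c$ in the class. We know of no published compact formulation with this property for either class. Theorem 6 shows that the exponent must grow at least in proportion to $1/\varepsilon$, whatever formulation is used.

Approximation *algorithms* for these classes are known; see Arora (1998), Bartal, Gottlieb and Krauthgamer (2016) and Cohen-Addad et al. (2020). Their dynamic programs are built from the distances and so are not formulations in our sense. We borrow three ideas from that literature: passing to a light spanner and contracting a cheap edge set (Klein, 2008), splitting off a smallest dense ball (Bartal et al., 2016), and recording parity and connectivity at a boundary. The new ingredients are a stronger contraction theorem and a Helly-type theorem for closed walks.

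Section 1 contains the contraction theorem and Section 2 the Helly-type theorem. Section 3 defines the formulations and determines their projections. Section 4 carries out the comparison, and Section 5 states what remains open.

## 1. Some properties of bonds

Graphs are finite and undirected. Parallel edges are allowed, and loops are discarded when they arise. We write $w(F)=\sum_{e\in F}w_e$. A *bond* of a connected graph is a minimal nonempty cut. Equivalently, it is a cut $\delta(U)$ whose two sides induce connected subgraphs. The bonds of the contracted graph $G/F$ are the bonds of $G$ that avoid $F$. A *block* is a maximal connected subgraph without a cut vertex, and its bonds are bonds of the whole graph.

The first lemma is a special case of a matroid result of Seymour; see Ding, Oporowski and Oxley (1995).

**Lemma 1.** *Let $D=\delta(U)$ be a largest bond of a block $K$. Then every bond of $K[U]$ has fewer than $|D|$ edges.*

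**Proof.** Let $W$ be the complement of $U$. Suppose $K[U]$ has a bond $D'$ with sides $U_1,U_2$ and $|D'|\ge|D|$. If both sides have a neighbour in $W$, then $\delta(U_1)$ is a bond of $K$ larger than $D'$, a contradiction.

So assume that $U_2$ has no neighbour in $W$. Since $K$ has no cut vertex, Menger's theorem gives two disjoint paths in $K[U_1]$, each leading from a neighbour of $U_2$ to a neighbour of $W$. Extend them to a partition of $U_1$ into connected sets $U'$ and $U''$. Then $\delta(U_2\cup U')$ and $\delta(U_2\cup U'')$ are bonds of $K$. Their sizes add up to $|D|+|D'|$ plus twice the positive number of edges between $U'$ and $U''$. One of them is therefore larger than $D$, again a contradiction. $\square$

A graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest, with at most $d$ vertices on each root–leaf path, so that every edge joins a vertex to one of its ancestors. We use the following results.

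**(A)** (Demaine, Hajiaghayi and Kawarabayashi, 2011.) For all $H$ and $m$ there is a $\tau$ such that the edges of any $H$-minor-free graph can be partitioned into $m$ sets, the contraction of any one of which leaves treewidth at most $\tau$.

**(B)** (Geniet and Giocanti, 2026.) For every $\tau$ there is a $\kappa$ such that the binary cycle space of any graph of treewidth at most $\tau$ is generated by a family of cycles using each edge at most $\kappa$ times.

**(C)** (Dvořák and Sereni, 2020.) For all $\tau$ and $\eta>0$ there is a $d$ with the following property. From any graph of treewidth at most $\tau$ with nonnegative vertex weights, one can delete vertices carrying at most an $\eta$-fraction of the weight so that the rest has treedepth at most $d$.

**Theorem 1.** *For all $H$ and $\eta>0$ there is a $b$ such that every connected $H$-minor-free graph $G$ with edge weights $w\ge0$ has an edge set $F$ with $w(F)\le\eta\,w(E(G))$ for which all bonds of $G/F$ have at most $b$ edges.*

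**Proof.** By (A), contracting weight at most $\frac12\eta\, w(E(G))$ bounds the treewidth. So it suffices to treat graphs of treewidth at most some $\tau$.

We may also assume that all degrees are at most 4. To see this, take a tree decomposition whose tree has maximum degree 3. By repeating bags, assign to each edge a node of its own whose bag contains both its ends. Make a separate copy of every vertex for each bag containing it. Join copies of the same vertex in adjacent bags by edges of weight zero, and place each original edge at its node. The new graph has degrees at most 4 and treewidth at most $2\tau+1$. Contracting the new edges gives back $G$, so the assertion for the new graph implies that for $G$.

Let $\mathcal C$ be a family of cycles as in (B), and let $I$ be the graph on $\mathcal C$ in which cycles sharing an edge are adjacent. At most $2\kappa$ of the cycles pass through any vertex. Replacing each vertex of a bag by these cycles gives a tree decomposition of $I$ of bounded width. Give each cycle $C$ the weight $w(C)$, so that the total weight is at most $\kappa\, w(E(G))$. By (C) there is a set $\mathcal Z\subseteq\mathcal C$ of weight at most $\eta\,w(E(G))$ such that $I-\mathcal Z$ has treedepth at most a constant $d$. Let $F$ be the union of the cycles in $\mathcal Z$.

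Let $J$ be a bond that avoids $F$. For $e\in J$ let $a_e\in\mathrm{GF}(2)^{\mathcal C-\mathcal Z}$ indicate the cycles containing $e$. A subset of $J$ is a cut exactly when it meets every member of $\mathcal C$ evenly, that is, when its vectors sum to zero. Hence $(a_e)_{e\in J}$ is a minimal nonempty family with sum zero. The support of each $a_e$ is a clique of $I-\mathcal Z$ and so lies on a root–leaf path of the forest.

We show by induction on $d$ that such a family has at most $2^d$ members. If it contains the zero vector, as it must when $d=0$, it has one member. Otherwise minimality forces all supports into one tree. Drop the coordinate of its root, and partition the shortened vectors into minimal families with sum zero. By induction each has at most $2^{d-1}$ members. If there were three or more of these families, then one of them, or the union of two, would have sum zero in the root coordinate as well. This contradicts minimality. Thus $b=2^d$ will do. $\square$

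## 2. Local and global feasibility

Let $G$ be connected and let $T\ne\emptyset$ be a set of vertices, called *terminals*. We view $z\in\{0,1,2\}^{E(G)}$ as a multigraph on $V(G)$. It is a *$T$-walk* if all its degrees are even and $T$ lies in one of its components. The minimum of $wz$ over all $T$-walks is denoted $\mathrm{opt}(G,T,w)$. This is the length of a shortest closed walk through $T$, since a multiplicity above 2 can be lowered by 2 without changing parity or connectivity.

**Remark 1.** If a tree $Q$ contains an even number of the odd vertices of a multigraph, then adding each edge of $Q$ either once or twice makes all vertices of $Q$ even. The multiplicities are found by working inwards from the leaves.

A vector $x\in\mathbb R_+^{E(G)}$ is *feasible on* $A\subseteq E(G)$ if some random $T$-walk $z$ has $\mathbf E z_e\le x_e$ for all $e\in A$. It is *$k$-feasible* if it is feasible on every set of at most $k$ edges. We write $x+\eta$ for $x$ with $\eta$ added to every coordinate. We shall show that, when bonds are bounded, $k$-feasibility of $x$ implies feasibility of $x+\eta$ on all edges at once.

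### 2.1. Pieces and witnesses

A *piece* $(X,B,T)$ consists of a connected graph $X$, a nonempty *boundary* $B\subseteq V(X)$ and a possibly empty terminal set $T\subseteq V(X)$. A *type* is a triple $\sigma=(O,\mathcal P,Y)$, where $O,Y\subseteq B$ and $\mathcal P$ is a partition of $B$. A vector $z\in\{0,1,2\}^{E(X)}$ *realizes* $\sigma$ if

- its set of odd vertices is $O$,
- each class of $\mathcal P$ lies in one component of $z$, and
- every terminal is connected in $z$ to a vertex of $Y$.

A probability distribution $p$ on types is *attainable on $A$ under $x$* if there is a random pair $(\sigma,z)$ such that $\sigma$ has distribution $p$, $z$ realizes $\sigma$, and $\mathbf Ez_e\le x_e$ for all $e\in A$.

**Remark 2.** Let $p$ be attainable on $A$ under $x$. Let $p'$ be supported on realizable types and have total variation distance at most $\eta$ from $p$. Then $p'$ is attainable on $A$ under $x+2\eta$. Indeed, couple the two types so that they differ with probability at most $\eta$, and use an arbitrary realization when they do.

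An edge set $A$ is an *$\eta$-witness* for a piece and a vector $x\ge0$ if every distribution attainable on $A$ under $x$ is attainable on $E(X)$ under $x+\eta$. A class of pieces is *tame* if for each $\eta>0$ there is an $h$ such that every piece of the class has, for every $x$, an $\eta$-witness with at most $h$ edges. Pieces with at most one edge form a tame class, and finite unions of tame classes are tame.

Suppose $X$ is a union of edge-disjoint connected subgraphs $X_i$, which we call *parts*. We regard $X_i$ as a piece with terminals $T\cap V(X_i)$. Its boundary $B_i$ consists of its vertices that lie in $B$ or in another part. Let $z$ realize some type on $X$, and let $z_i$ be its restriction to $X_i$. The *own type* of $z_i$ consists of the odd vertices of $z_i$, the partition of $B_i$ by components of $z_i$, and the vertices of $B_i$ whose component in $z_i$ contains a terminal. A path from a terminal of $X_i$ to $B$ meets $B_i$ before it leaves $X_i$, so $z_i$ realizes its own type.

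**Lemma 2.** (i) *If $z$ realizes $\sigma$ and each $z_i$ is replaced by any realization of its own type, then the result realizes $\sigma$.*

(ii) *The pieces that are unions of a bounded number of parts from a tame class form a tame class.*

**Proof.** (i) All parities are unchanged. Vertices of $\bigcup_i B_i$ that were connected remain connected. After the replacement every terminal is joined to a vertex of some $B_i$ that was previously joined to a terminal, and hence to $Y$.

(ii) Let $A$ be the union of $\eta$-witnesses $A_i$ of the parts, and let $(\sigma,z)$ attain $p$ on $A$ under $x$. The distribution of the own type of $z_i$ is attainable on $A_i$ under $x$. It is therefore attained on $E(X_i)$ under $x+\eta$ by some random pair. Replace $z_i$ by a realization drawn from that pair, conditioned on its type being the own type of $z_i$. By (i) the result attains $p$ on $E(X)$ under $x+\eta$. $\square$

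### 2.2. Pieces with two boundary vertices

**Lemma 3.** *For every $b$, the pieces with $B=\{s,t\}$, $T=\emptyset$ and bonds of size at most $b$ form a tame class.*

**Proof.** Some minimum $(s,t)$-cut $A$ for the capacities $x$ is a bond. For a realizable type $\sigma$ put $\nu(\sigma)=1$ if $O=\{s,t\}$. Put $\nu(\sigma)=2$ if $O=\emptyset$ and $s,t$ are in one class, and $\nu(\sigma)=0$ otherwise. Every realization of $\sigma$ has $z(A)\ge\nu(\sigma)$. So if $p$ is attainable on $A$ under $x$, then $x(A)\ge\mathbf E\nu(\sigma)$.

By the max-flow min-cut theorem there is then a random $(s,t)$-path $Q$ with $\mathbf E\nu(\sigma)\cdot\Pr(e\in Q)\le x_e$ for all $e$. Draw $Q$ independently of $\sigma$ and take it with multiplicity $\nu(\sigma)$. This attains $p$ on $E(X)$ under $x$. $\square$

A *chain* is a piece with blocks $K_1,\dots,K_m$ and distinct vertices $v_0,\dots,v_m$ such that $v_{i-1},v_i\in K_i$ and $B=\{v_0,v_m\}$. As $m$ is unbounded, Lemma 2(ii) does not apply. The point of the next proof is that only a few links of a chain can be disconnected with appreciable probability.

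**Lemma 4.** *Suppose the blocks with two boundary vertices and bonds of size at most $b$ form a tame class. Then so do the chains with bonds of size at most $b$.*

**Proof.** Merge every maximal run of consecutive terminal-free blocks into one part, and let each other block be a part by itself. This gives parts $X_1,X_2,\dots$, each with two boundary vertices, which we call its ends. No two consecutive parts are terminal-free. Let $1/\eta$ be an integer. By hypothesis and Lemma 3, each $X_i$ has an $\eta$-witness $A_i$ of bounded size.

Let $z$ realize a type of the chain. Either every $z_i$ is odd at both its ends or every $z_i$ is even everywhere, and the type decides which. Call $X_i$ *broken* if $z_i$ does not connect its ends. A part strictly between two broken parts contains no terminal, since such a terminal could not reach $B$. Hence *at most three parts are broken*.

The two *full* types of a part, one odd and one even, are those in which both ends are in one class and both are in $Y$. They are realizable by Remark 1. If $X_i$ is not broken, then $z_i$ realizes the full type of its parity. Whether or not $X_i$ is broken, every realization of that full type realizes the own type of $z_i$.

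Let $p^\theta$ give probability $\theta$ to the odd full type and $1-\theta$ to the even one. For $\theta\in\{0,\eta,2\eta,\dots,1\}$ call $i$ *hard for $\theta$* if $p^\theta$ is not attainable on $E(X_i)$ under $x+5\eta$. Let $I_\theta$ consist of all hard indices if there are fewer than $3/\eta$ of them, and of exactly $3/\eta$ hard indices otherwise. The set

$$A=\bigcup_\theta\ \bigcup_{i\in I_\theta}A_i$$

has bounded size. We claim that it is a $7\eta$-witness.

Let $(\sigma,z)$ attain $p$ on $A$ under $x$. Let $\theta'$ be the probability of odd parity, and choose a grid value $\theta$ with $|\theta-\theta'|\le\eta$. Suppose that for some $i\in I_\theta$ the part $X_i$ is broken with probability at most $\eta$. Assign to $z_i$ its own type if $X_i$ is broken, and its full type otherwise. The resulting distribution is attainable on $A_i$ under $x$, and hence on $E(X_i)$ under $x+\eta$. Its distance from $p^\theta$ is at most $2\eta$. By Remark 2 the index $i$ is not hard, a contradiction.

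So every part indexed by $I_\theta$ is broken with probability greater than $\eta$. Since at most three parts are ever broken, $|I_\theta|<3/\eta$. Thus $I_\theta$ contains all indices that are hard for $\theta$.

For $i\in I_\theta$ replace $z_i$ as in Lemma 2(ii). For every other $i$, Remark 2 shows that $p^{\theta'}$ is attainable on $E(X_i)$ under $x+7\eta$. Replace $z_i$ by the corresponding random realization, conditioned on having the parity of $z_i$. By Lemma 2(i) the result realizes $\sigma$, and its expectation is at most $x+7\eta$. $\square$

### 2.3. Graphs with bounded bonds

**Proposition 1.** *For all $b$ and $\beta$, the pieces with bonds of size at most $b$ and $|B|\le\beta$ form a tame class.*

**Proof.** We use induction on $b$, for all $\beta$ simultaneously. If $b=0$, the piece is a single vertex.

Let $b\ge1$ and suppose first that $X$ is a block. It is the union of the at most $b$ edges of a largest bond and the two sides of that bond. By Lemma 1 the sides have bonds of size at most $b-1$, and their boundaries have at most $\beta+b$ vertices. By induction and Lemma 2(ii), the blocks form a tame class for each $\beta$. By Lemma 4 so do the chains.

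For general $X$, let $X^0$ consist of $B$ and of all blocks containing an edge of a path between two vertices of $B$. If $|B|=1$, this is a single vertex. Otherwise consider the incidence tree whose nodes are the blocks of $X^0$, the cut vertices of $X^0$ and the vertices of $B$. Its leaves lie in $B$. Hence it has at most $\beta$ nodes of degree 3 or more, and all its degrees are at most $\beta$. Deleting these nodes and those in $B$ leaves at most $2\beta$ paths, and the blocks on each path form a chain. So $X^0$ is a union of at most $2\beta$ chains and at most $\beta$ blocks, the latter with at most $\beta$ boundary vertices each. By Lemma 2(ii) the pieces of this form are a tame class.

Each remaining block $K$ has a vertex $r_K$ that lies on all paths from $K$ to $B$. The *image* of a terminal in $K$ is the vertex at which paths from that terminal first meet $K$, and likewise for $X^0$. Let $T_K$ and $T^0$ be the sets of images. Let $\sigma_K$ be the type of $(K,\{r_K\},T_K)$ with $O=\emptyset$ and $Y=\{r_K\}$.

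Then $z$ realizes $\sigma$ on $X$ if and only if its restrictions realize $\sigma$ on $(X^0,B,T^0)$ and $\sigma_K$ on every $K$. For parity, this holds because $z$ modulo 2 decomposes into cycles, each inside one block, and paths between vertices of $B$. For connectivity, it holds because a path from a terminal to $B$ runs through its successive images.

Take $\eta$-witnesses $A^0$ and $A_K$ of these pieces. If some $\sigma_K$, taken with probability one, is not attainable on $A_K$ under $x$, then no distribution of $X$ is attainable on $A_K$ under $x$. In that case $A_K$ is a witness for $X$. Otherwise every $\sigma_K$ is attainable on $E(K)$ under $x+\eta$, and $A^0$ is an $\eta$-witness for $X$. $\square$

Take $B=\{t\}$ for a terminal $t$. The realizations of the type with $O=\emptyset$ and $Y=\{t\}$ are exactly the $T$-walks. This gives the following theorem.

**Theorem 2.** *For all $b$ and $\eta>0$ there is a $k$ with the following property. If the bonds of a connected graph $G$ have at most $b$ edges and $x$ is $k$-feasible for $(G,T)$, then $x+\eta$ is feasible on $E(G)$.* $\square$

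**Corollary 1.** *For all $H$ and $\eta>0$ there is a $k$ such that, whenever $G$ is connected and $H$-minor-free, $x$ is $k$-feasible for $(G,T)$ and $w\ge0$,*

$$\mathrm{opt}(G,T,w)\le wx+\eta\,w(E(G)).$$

**Proof.** Choose $F$ by Theorem 1 with $\eta/4$ in place of $\eta$. Identifying vertices turns a $T$-walk into a walk for the image of $T$, so the restriction of $x$ to $G/F$ is $k$-feasible. For large $k$, Theorem 2 gives such a walk in $G/F$ of length at most $wx+\frac12\eta\,w(E(G))$. Applying Remark 1 to a spanning tree of each component of $F$ turns it into a $T$-walk of $G$, at an extra cost of at most $2w(F)$. $\square$

## 3. A sequence of formulations of the travelling salesman problem

### 3.1. The Dantzig–Fulkerson–Johnson formulation

Let $V=\{1,\dots,n\}$, where city 1 is the home city. The *subtour polytope* $P_S^n$ consists of the vectors $(x_{ij})_{i\ne j}$ with

$$\sum_j x_{ij}=\sum_j x_{ji}=1\quad(i\in V),\qquad x\ge0,\tag{1}$$

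$$\sum_{i\in S,\ j\notin S}x_{ij}\ge1\quad(\emptyset\ne S\subsetneq V).\tag{2}$$

### 3.2. The $k$-city formulation and its projection

Let $\mathcal R_k$ be the family of sets $R\subseteq V$ with $1\in R$ and $2\le|R|\le k+1$. A tour visits $R$ in some cyclic order and is cut by $R$ into paths. Accordingly we introduce a variable $\mu^R_\pi$ for every directed cycle $\pi$ with vertex set $R$, and a flow $y^{Rab}$ for all distinct $a,b\in R$. The *$k$-city formulation* consists of (1) and, for every $R\in\mathcal R_k$,

$$\sum_\pi\mu^R_\pi=1,\qquad \mu^R\ge0,\qquad y^{Rab}\ge0,\tag{3}$$

$$\sum_j y^{Rab}_{ij}-\sum_j y^{Rab}_{ji}=\big([i=a]-[i=b]\big)\sum_{\pi\ni(a,b)}\mu^R_\pi\qquad(i\in V;\ a,b\in R,\ a\neq b),\tag{4}$$

$$\sum_{a\ne b}y^{Rab}_{ij}\le x_{ij}\qquad(i\ne j).\tag{5}$$

Here $[\cdot]$ is 1 if the enclosed statement holds and 0 otherwise. For fixed $k$ there are $O(n^{k+2})$ variables and constraints. Every tour extends to a solution. Let $P_k^n$ be the projection onto the $x$-variables, and let $\mathrm{opt}_R(c)$ be the length of a shortest directed cycle with vertex set $R$.

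**Theorem 3.** *$P_k^n$ is the set of solutions of* (1) *that satisfy*

$$cx\ge\mathrm{opt}_R(c)\tag{6}$$

*for all $R\in\mathcal R_k$ and all $c\ge0$ obeying the triangle inequality. Moreover, $P_S^n=P_1^n\supseteq P_2^n\supseteq\cdots$.*

**Proof.** Fix $R$. The vectors $x$ for which (3)–(5) are solvable form a polyhedron in the nonnegative orthant that is closed under increasing coordinates. It is therefore determined by its minima for objectives $u\ge0$. Let $c\le u$ be the vector of shortest-path distances for the arc lengths $u$. The minimum of $ux$ is reached by sending every flow along a shortest path, so it equals $\mathrm{opt}_R(c)$. For $x\ge0$ the inequality $ux\ge \mathrm{opt}_R(c)$ follows from (6). This proves the first assertion.

For $R=\{1,a\}$ the system asks for unit flows from 1 to $a$ and from $a$ to 1 whose sum is at most $x$. This implies (2). Conversely, (2) gives a unit flow $y\le x$ from 1 to $a$, and by (1) the vector $x-y$ is a unit flow from $a$ to 1. $\square$

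The case $k=1$ is the formulation of Claus and Theorem 5 of Padberg and Sung. In particular, the integer points of every $P_k^n$ are exactly the tours.

### 3.3. A linear transformation onto a graph

Place the cities on vertices of a connected graph $G$, and let $T$ be the set of occupied vertices. For all $i\ne j$ fix a path $Q_{ij}$ in $G$ between the locations of $i$ and $j$. Define

$$\bar x_e=\sum_{(i,j):\ e\in Q_{ij}}x_{ij}\qquad(e\in E(G)).\tag{7}$$

**Lemma 5.** *If $x\in P_k^n$, then $\bar x$ is $k$-feasible for $(G,T)$.*

**Proof.** Suppose $\bar x$ is not feasible on a set $A$ with $|A|\le k$. By separation there is a vector $u\ge0$, vanishing outside $A$, with $u\bar x<\mathrm{opt}(G,T,u)$. Let $c_{ij}$ be the distance in $G$ for the lengths $u$. Then $cx\le u\bar x$.

The graph $G-A$ has at most $k+1$ components. From each component containing a city choose one city, taking city 1 in its own component, and call the resulting set $R$. Travel within a component is free. As $\mathrm{opt}(G,T,u)>0$, we have $|R|\ge2$. For the same reason $\mathrm{opt}(G,T,u)\le\mathrm{opt}_R(c)$. By (6) this is at most $cx\le u\bar x$, a contradiction. $\square$

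## 4. Comparison of the formulations on two classes of metrics

### 4.1. Minor-free metrics

We need one further result.

**(D)** (Cohen-Addad, Filtser, Klein and Le, 2020.) For all $H$ and $\eta>0$ there is an $L$ with the following property. Every connected edge-weighted $H$-minor-free graph with terminal set $T$ has a subgraph that preserves all distances between terminals within a factor $1+\eta$ and weighs at most $L$ times a minimum Steiner tree for $T$.

**Theorem 4.** *For all $H$ and $\varepsilon>0$ there is a $k$ such that $cx\ge(1-\varepsilon)\,\mathrm{opt}(c)$ for all $n$, all $H$-minor-free $c$ and all $x\in P_k^n$.*

**Proof.** Assume $\varepsilon<1$ and put $\eta=\varepsilon/2$. Let $G$, with lengths $w$, be the component containing the cities of the subgraph given by (D). Then $w(E(G))\le L\,\mathrm{opt}(c)$. Use shortest paths of $G$ in (7), so that $w\bar x\le(1+\eta)\,cx$. Choose $k$ by Corollary 1 for $H$ and $\eta/L$. By Lemma 5,

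$$\mathrm{opt}(c)\le\mathrm{opt}(G,T,w)\le(1+\eta)\,cx+\eta\,\mathrm{opt}(c).$$

Hence $cx\ge(1-2\eta)\,\mathrm{opt}(c)$. $\square$

### 4.2. Doubling metrics

Spanners of doubling metrics need not exclude any fixed minor. We therefore take them apart into graphs that do, with the help of three results.

**(E)** (Campbell et al., 2023.) For every $\gamma$ there is a $\tau$ such that a graph has treewidth at most $\tau$ if, for every integer $r\ge1$, each of its subgraphs of radius at most $r$ has at most $\gamma r$ vertices.

**(F)** (Gupta and Talwar, 2008.) For all $\lambda$ and $\eta>0$ there is a $\Lambda$ with the following property. After rescaling, every finite $\lambda$-doubling metric $c$ can be placed on vertices of a connected graph $\Gamma$ with unit edge lengths, so that $d_\Gamma$ is $\Lambda$-doubling and $c\le d_\Gamma\le(1+\eta)c$ on the given points.

**(G)** (Gottlieb, 2015.) For all $\lambda$ and $\eta>0$ there is an $L$ with the following property. On every finite $\lambda$-doubling metric space there is a graph that preserves all distances within a factor $1+\eta$ and weighs at most $L$ times a minimum spanning tree.

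We omit $w$ from the notation when all edge lengths are 1.

**Lemma 6.** *For all $\Lambda\ge2$ and $0<\eta\le1$ there is a $k$ with the following property. Let $\Gamma$ be a connected simple graph whose metric is $\Lambda$-doubling, let $X$ be a connected subgraph, and let $x$ be $k$-feasible for $(X,T)$. Then*

$$\mathrm{opt}(\Gamma,T)\le x(E(X))+\eta\,|V(X)|.$$

**Proof.** Write $N(v,r)$ for the closed ball of radius $r$ in $\Gamma$. A ball of radius 1 has at most $\Lambda$ vertices, so all degrees are below $\Lambda$. Fix integers $j$ and $q$ with

$$2^j\ge40\Lambda^2/\eta,\qquad q\ge100\Lambda^j/\eta.$$

Call a subgraph *thin* if every ball of integer radius $r\ge1$ contains at most $\Lambda^2qr$ of its vertices. By (E), thin subgraphs have treewidth at most some $\tau$. Choose $k$ by Corollary 1 for $H=K_{\tau+3}$ and $\eta/(2\Lambda)$. The corollary then applies to all connected graphs of treewidth at most $\tau+1$, and it proves the lemma for thin $X$. For other $X$ we use induction on $|V(X)|$.

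*A dense ball.* Call $N(v,\rho)$ *dense* if $\rho\in\{1,2,4,\dots\}$ and the ball contains at least $q\rho$ vertices of $X$. Since $X$ is not thin, a dense ball exists. Choose one with $\rho$ minimal. Then $\rho\ge2$, because $q>\Lambda$.

The ball $N(v,2\rho)$ is covered by $\Lambda^2$ balls of radius $\rho/2$, so it contains fewer than $\Lambda^2q\rho/2$ vertices of $X$. These vertices induce a thin subgraph. For radii above $\rho/2$ this follows from the count just made, and for smaller radii from the minimality of $\rho$.

For some $r\in\{\rho+1,\dots,2\rho\}$, the set $S$ of vertices of $X$ at distance exactly $r$ from $v$ has at most $\Lambda^2q$ elements. Let $U$ be the set of vertices of $X$ at distance less than $r$, and put $m=|U|\ge q\rho$. As $X$ is connected and not thin, $S\ne\emptyset$. Every edge of $X$ leaving $U$ ends in $S$.

*A small tree through $S$.* Cover $N(v,2\rho)$ by at most $\Lambda^j$ balls of radius $2\rho/2^j$ with centres within distance $4\rho$ of $v$. Join $v$ to each centre, and each vertex of $S$ to a nearest centre, by shortest paths. Their union contains a tree $Q\subseteq\Gamma$ through $S$ with

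$$|V(Q)|\le5\rho\Lambda^j+\Lambda^2q\cdot2\rho/2^j\le\eta q\rho/10\le\eta m/10.\tag{8}$$

*The inner graph.* Obtain $X_1$ from $X$ by identifying all vertices outside $U$, and let $T_1$ be the image of $T$. The graph $X_1$ is connected, has treewidth at most $\tau+1$ and has at most $\Lambda m$ edges. The restriction of $x$ to $X_1$ is $k$-feasible. Therefore

$$\mathrm{opt}(X_1,T_1)\le x(E(X_1))+\eta m/2.\tag{9}$$

*The outer graph.* The graph $X_2=(X-U)\cup Q$ is a connected subgraph of $\Gamma$, and by (8) it has fewer vertices than $X$. Fix $s\in S$. Put $T_2=T$ if $T\cap U=\emptyset$, and $T_2=(T-U)\cup\{s\}$ otherwise. Let $x'$ equal 2 on $E(Q)$ and agree with $x$ on the other edges of $X_2$.

Given a $T$-walk of $X$, keep only its edges in $X-U$ that are not in $Q$. All odd vertices now lie in $Q$, and we add the edges of $Q$ as in Remark 1. Connections that used discarded edges are restored through $Q$, so the result is a $T_2$-walk of $X_2$. Hence $x'$ is $k$-feasible, and by induction

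$$\mathrm{opt}(\Gamma,T_2)\le x(E(X-U))+2|V(Q)|+\eta\big(|V(X)|-m+|V(Q)|\big).\tag{10}$$

*Combining the two.* We claim that

$$\mathrm{opt}(\Gamma,T)\le\mathrm{opt}(X_1,T_1)+2|V(Q)|+\mathrm{opt}(\Gamma,T_2).\tag{11}$$

This is clear if $T\cap U=\emptyset$. Otherwise read an optimal $T_1$-walk as a multigraph in $\Gamma$. Its odd vertices lie in $S$, and we add the edges of $Q$ as in Remark 1. If $T\subseteq U$, this already gives a closed walk through $T$. If not, it gives a closed walk through $T\cap U$ and $s$, to which we attach an optimal $T_2$-walk. This proves (11).

The sets $E(X_1)$ and $E(X-U)$ partition $E(X)$. So (9)–(11) give

$$\mathrm{opt}(\Gamma,T)\le x(E(X))+\eta|V(X)|-\eta m/2+5|V(Q)|,$$

and (8) completes the proof. $\square$

**Theorem 5.** *For all $\lambda$ and $\varepsilon>0$ there is a $k$ such that $cx\ge(1-\varepsilon)\,\mathrm{opt}(c)$ for all $n$, all $\lambda$-doubling $c$ and all $x\in P_k^n$. In particular, for each $d$ and $\varepsilon$ a single $k$ serves all point sets and all norms in $\mathbb R^d$.*

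**Proof.** Assume that $\varepsilon<1$ and that there are at least two locations. Put $\eta=\varepsilon/3$ and take $\Gamma$ from (F). Replace every edge of the graph in (G) by a shortest path of $\Gamma$, and let $X$ be the union of these paths. Distances between cities in $X$ are at most $(1+\eta)^2c_{ij}$, and

$$|V(X)|\le2|E(X)|\le4L\,\mathrm{opt}(c).$$

Use shortest paths of $X$ in (7), and choose $k$ by Lemma 6 for $\Lambda$ and $\eta/(4L)$. By Lemma 5,

$$\mathrm{opt}(c)\le\mathrm{opt}(\Gamma,T)\le(1+\eta)^2cx+\eta\,\mathrm{opt}(c).$$

Hence $cx\ge(1-3\eta)\,\mathrm{opt}(c)$. $\square$

### 4.3. The size of an almost exact formulation

Euclidean distances in the plane are doubling. They are also $K_5$-minor-free, as one sees by drawing all segments between cities and making their crossings vertices. A lower bound for the plane therefore applies to both preceding theorems. We derive one from the following result, in which $M_N$ is the matching polytope of the complete graph on $N$ vertices.

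**(H)** (Sinha, 2018.) There is an $\alpha>0$ such that, for $2/N\le\eta\le1$, every extended formulation of a polytope lying between $M_N$ and $(1+\eta)M_N$ has at least $\binom N{\alpha/\eta}$ inequalities.

**Theorem 6.** *There are $\alpha',\varepsilon_0>0$ such that the following holds for each $0<\varepsilon\le\varepsilon_0$ and all sufficiently large $n$. Suppose the projection $P$ of a linear system contains all tours on $n$ cities, and $cx\ge(1-\varepsilon)\,\mathrm{opt}(c)$ for all $x\in P$ and all Euclidean distances $c$ in the plane. Then the system has at least $n^{\alpha'/\varepsilon}$ inequalities.*

**Proof.** Let $\varepsilon_0\le1/10$. Put $\ell=\lceil\varepsilon^{-4}\rceil$ and $N=\lfloor n/(2\ell+2)\rfloor$. Label $2N(\ell+1)$ of the cities $(i,h)$, where $1\le i\le2N$ and $0\le h\le\ell$. The cities $(i,\ell)$ are *right* cities. The cities $(i,0)$ and the unlabelled ones are *left* cities.

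Add (1) to the system, together with the following equations. The two arcs between $(i,h-1)$ and $(i,h)$, called path arcs, have total value 1. Every other arc has value 0 unless it joins two left cities or two right cities. Let $f_{ij}$ be the total value of the two arcs between $(i,\ell)$ and $(j,\ell)$. Then $f\ge0$ and $f(\delta(i))=1$ for all $i$. Every perfect matching on $\{1,\dots,2N\}$ occurs as such an $f$, because it can be completed to a tour on the left.

Let $U\subseteq\{1,\dots,2N\}$ have odd size $u\ge3$. We claim that

$$f(\delta(U))\ge1-7\varepsilon(u-1).\tag{12}$$

If $u+1>1/\varepsilon$, the right-hand side is negative. So let $u+1\le1/\varepsilon$. Assign to the indices in $U$ the horizontal lines at heights $\varepsilon^2,2\varepsilon^2,\dots,u\varepsilon^2$. For $i\in U$ place $(i,h)$ on its line at abscissa $h/\ell$. Place all other cities at the origin.

The path arcs contribute $u$ to $cx$. Every other arc of positive length and positive value meets one of the $2u$ end points of the lines, so these arcs have total value at most $2u$. Their vertical extent is at most $\varepsilon$. Their horizontal extent is 1 if they are counted in $f(\delta(U))$, and 0 otherwise. Thus

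$$cx\le u+f(\delta(U))+2u\varepsilon.\tag{13}$$

Now take any tour, and let $m$ of its edges join different heights. If $m\ge\varepsilon^{-3}$, its length is at least $1/\varepsilon\ge u+1$. Otherwise $m\le\varepsilon\ell$. Call the interval between two neighbouring cities of a line a *gap* if no tour edge within that line covers it. The gaps cut the lines into groups of cities, and each group is incident with at least two of the $m$ edges. Hence there are at most $m$ gaps. At least $\ell-m$ of the $\ell$ vertical strips are therefore crossed at least $u$ times, and by parity at least $u+1$ times. In both cases the length is at least $(1-\varepsilon)(u+1)$.

It follows that $cx\ge(1-2\varepsilon)(u+1)$. Together with (13) this gives $f(\delta(U))\ge1-\varepsilon(4u+2)$, which implies (12).

By (12) and the degree equations, the edges inside $U$ have total $f$-value at most $(1+7\varepsilon)(u-1)/2$. Restrict $f$ to the edges inside $\{1,\dots,N\}$. Every matching on this set extends to a perfect matching on $\{1,\dots,2N\}$, so the resulting polytope contains $M_N$. By Edmonds (1965), $M_N$ is described by the nonnegativity, degree and odd-set inequalities, so the polytope is contained in $(1+7\varepsilon)M_N$.

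We have added fewer than $n^2$ inequalities, and $N$ is proportional to $n$ for fixed $\varepsilon$. Choose $\varepsilon_0$ so that $\alpha/(7\varepsilon_0)\ge4$. Then (H) gives the assertion with $\alpha'=\alpha/14$. $\square$

## 5. Conclusions

The equality of the Claus projection and the subtour polytope is the first step of a sequence of compact formulations. The worst-case ratio of this sequence tends to one on every class of symmetric distances with bounded doubling constant or with an excluded minor. The proofs use (6) only through Lemma 5, where the cities fall into at most $k+1$ groups with distance zero inside each group. So inequalities lifted from a bounded number of cities already account for all but an $\varepsilon$-fraction of the optimal tour length.

Our proof gives a value of $k$ that grows very rapidly with $1/\varepsilon$, and we have not estimated it. Theorem 6 forces only linear growth of the exponent, and the true rate is open. Theorem 3 holds for asymmetric distances, but Theorems 4 and 5 rely on symmetry, in particular through Remark 1. We do not know whether they have asymmetric counterparts.
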